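# Minimax Learning of Non-Gaussian Quantum States of Continuous Variable Systems from Homodyne Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel quantum state estimation (KQSE), due to Markovich, Liu and Tura, recovers the density matrix and the overlap of single-mode states with mean squared error $\tilde O(1/T)$ from $T$ homodyne measurements. Its analysis needs rapidly decaying characteristic functions. We find the minimax rates of both problems for $m$-mode states, assuming only a bound on the $s$-th moment of the photon number. For the overlap, the rate is exactly $1/T$ if $s>3m/4$, and otherwise $T^{-8s/(4s+3m)}$ up to logarithms. For the density matrix, it is exactly $T^{-(2s-m)/(2s+m)}$ if $s>m/2$, and one data set serves all entries. The lower bounds allow adaptively chosen settings. For one mode with mean photon number at most $E$, the overlap is learned to accuracy $\varepsilon$ from $O(E/\varepsilon^2)$ copies, which is optimal for nonadaptive protocols. Under exponential decay of the characteristic function, we improve the density matrix rate from $(\log T)^4/T$ to $(\log T)^2/T$ and prove that this is optimal.

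---

*Introduction.* A continuous-variable state of $m$ modes is commonly probed by homodyne detection. At a setting $\xi=(\mu,\nu)\in\mathbb R^{2m}$ one measures the commuting quadratures $X_i=\mu_iq_i+\nu_ip_i$. Their joint probability density is the tomogram. Its Fourier transform gives the characteristic function (CF) $\phi(\xi)=\operatorname{tr}\rho\,e^{i(\mu\cdot q+\nu\cdot p)}$. Both the kernel $\rho(y,y')=\langle y|\rho|y'\rangle$ and the overlap $\operatorname{tr}\rho_1\rho_2$ are integrals of CFs.

Markovich, Liu and Tura [1] built KQSE on these integrals. Their main theorem gives mean squared error (MSE) $\tilde O(1/T)$ for both quantities when $m=1$. The proof assumes an exponentially decaying CF for the kernel, and a smooth product $\phi_1\phi_2^\star$ with Gaussian decay for the overlap. Orlov and Markovich [2] extended the rate to other integral transforms under similar conditions. For rapidly decaying CFs there is also an older minimax theory of the Wigner function [3] and of the purity [4], where Méziani reached the rate $1/T$ under Gaussian decay.

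An energy bound implies no such decay. For mean photon number at most $E$, the best homodyne result we know is that of Tang et al. [5]. They estimate the overlap to accuracy $\varepsilon$ with $O((E/\varepsilon)^{2m}\varepsilon^{-2})$ copies. Optimizing the number of shots per setting in their Bernstein bound gives $O((E/\varepsilon)^{3m/2}\varepsilon^{-2})$. Wang [6] treats the same task with Haar-random measurements in a truncated Fock space, which lie outside the homodyne model.

In this Letter we determine the optimal homodyne rates. With $N$ the total photon number, $s>0$ and $E\ge1$, put
$$\mathcal S_s(E)=\{\rho:\operatorname{tr}\rho N^s\le E^s\}.$$
A *protocol* measures at most $T$ single copies, at settings that may be random and may depend on earlier outcomes. It is *nonadaptive* if its schedule is drawn in advance. We use the noise model of [1]. The record is $Z=\kappa X+(1-\kappa)Y$, where $0<\kappa\le1$ is known and $Y$ is independent noise with a known, nowhere vanishing CF. The law of $Y$ does not depend on the setting.

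Let $\mathcal R_{\rm ov}$ be the minimax MSE of the overlap. Let $\mathcal R_{\rm ker}$ be the minimax value of $\sup_{y,y'}\mathbb E|\hat\rho(y,y')-\rho(y,y')|^2$, taken over states with continuous kernel. As in [1], a protocol for the kernel may depend on $(y,y')$.

**Theorem 1** (Minimax rates of homodyne estimation). *Fix $m$, $s$ and $E$. On $\mathcal S_s(E)$, as $T\to\infty$,*
$$\mathcal R_{\rm ov}=\begin{cases}\Theta(1/T),& s>3m/4,\\[2pt] \tilde\Theta\big(T^{-8s/(4s+3m)}\big),&0<s\le3m/4,\end{cases}\tag{1}$$
*and the same rates hold for the purity. Moreover,*
$$\mathcal R_{\rm ker}=\Theta\big(T^{-(2s-m)/(2s+m)}\big),\qquad s>m/2,\tag{2}$$
*and a single nonadaptive data set attains (2) for all $(y,y')$. For $s\le m/2$, $\mathcal R_{\rm ker}$ does not tend to zero.*

A tilde hides powers of $\log T$. For one mode, finite energy thus gives the overlap rate $1/T$, with no logarithm and no decay condition. This hypothesis is weaker than that of [1], because $\phi_1\phi_2^\star$ is twice differentiable at the origin only if both energies are finite. For $s=1$, the number of copies needed for root MSE $\varepsilon$ compares as follows.

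| | From Ref. [5] | This work |
|---|---|---|
| $m=1$, nonadaptive | $O(E^{3/2}\varepsilon^{-7/2})$ | $\Theta(E\varepsilon^{-2})$ |
| $m\ge2$, $E$ fixed | $O(\varepsilon^{-2-3m/2})$ | $\tilde\Theta(\varepsilon^{-1-3m/4})$ |

*Multilevel Kernel Quantum State Estimation.* Let $\theta$ be uniform on $[0,\pi)^m$. Write $\phi_\theta(t)$ for the CF at $(\mu_i,\nu_i)=t_i(\cos\theta_i,\sin\theta_i)$, and put $w(t)=\prod_i(|t_i|/2)$. The Parseval relation becomes
$$\operatorname{tr}\rho_1\rho_2=\frac1{(2\pi)^m}\int\phi_1\phi_2^\star\,d\xi=\mathbb E_\theta\int_{\mathbb R^m}w\,\phi_{1,\theta}\,\phi_{2,\theta}^\star\,dt.\tag{3}$$
One record at the setting $R(\cos\theta,\sin\theta)$ gives the filtered statistic of [1],
$$e(t)=\frac{e^{it\cdot Z/\kappa}}{\phi_Y((1-\kappa)t/\kappa)},\qquad \mathbb E\,e(t)=\phi_\theta(Rt).\tag{4}$$
We use it only for $t\in[-1,1]^m$, where it is bounded.

As in [1,5], both states are measured at common phases. The difficulty is that the high-frequency part of (3) may be large at a few phases or small at many. We therefore measure many phases a few times and a few phases many times, and use threshold tests to assign each phase to one level. This allocation is in the spirit of multilevel Monte Carlo [7] and of Levin's work investment strategy [8]. That nonquadratic estimators can move the threshold for the rate $1/T$ is known from Gaussian sequence models [9].

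**Theorem 2** (Dependence on the energy). *Let $s>3m/4$. The minimax MSE of the overlap on $\mathcal S_s(E)$ over nonadaptive protocols is $\Theta(\min\{1,E^m/T\})$, with constants independent of $E$ and $T$.*

*Limits of Adaptive Measurements.* The lower bound in (1) compares two random states. Both contain the vacuum and the same random high-energy vector, and they differ only in the coherence between the two. The data do carry information about the vector, which an adaptive protocol could exploit. We simulate this information by noisy linear queries, so that one of the two posteriors is exactly Gaussian. Talagrand's transport inequality [10] then controls the other. The use of the chain rule together with posterior means follows Acharya et al. [11].

*Rapidly Decaying Characteristic Functions.* By (2), the kernel rate $\tilde O(1/T)$ cannot hold uniformly under any single moment bound. Under decay conditions like those of [1], we find the exact power of the logarithm.

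**Theorem 3** (Exact logarithmic factor). *Let $0<r\le2$ and $\tau>0$, with $\tau<1/4$ if $r=2$. Let $C_\phi>\sup_{x\ge0}e^{\tau x^r-x^2/4}$. On the class of states with $|\phi(\mu,\nu)|\le C_\phi e^{-\tau|\mu|^r}$,*
$$\mathcal R_{\rm ker}=\Theta\big((\log T)^{2m/r}/T\big).$$

The conditions on $\tau$ and $C_\phi$ place the vacuum strictly inside the class. For $m=r=1$ the rate is $(\log T)^2/T$, whereas the proof in [1] gives $(\log T)^4/T$.

*Conclusions.* We have found the optimal exponents for both parts of the KQSE theorem, for every number of modes and every moment order. Two questions remain open: the power of the logarithm in the second line of (1), and the dependence on $E$ for adaptive protocols. The lower bounds hold even for ideal detectors. The upper bounds cover ideal detectors and the noise model of [1]. They do not cover fixed optical loss, where the noise grows with the norm of the setting [3,4].

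## References

[1] L. Markovich, X. Liu and J. Tura, arXiv:2508.06431.
[2] V. Orlov and L. Markovich, arXiv:2608.22379.
[3] C. Butucea, M. Guţă and L. Artiles, Ann. Statist. **35**, 465 (2007).
[4] K. Méziani, arXiv:math/0611512.
[5] J. Tang, C. Zheng, Y. Miao, X. Yu and Z. Zhang, arXiv:2610.40141.
[6] K. Wang, arXiv:2610.39912.
[7] M. B. Giles, Oper. Res. **56**, 607 (2008).
[8] O. Goldreich, *Introduction to Property Testing* (Cambridge University Press, 2017), Ch. 8.
[9] T. T. Cai and M. G. Low, Ann. Statist. **33**, 2930 (2005).
[10] M. Talagrand, Geom. Funct. Anal. **6**, 587 (1996).
[11] J. Acharya, C. L. Canonne, Y. Liu, Z. Sun and H. Tyagi, arXiv:2007.10976.
[12] I. Pinelis, Ann. Probab. **22**, 1679 (1994).
[13] S. Chen et al., arXiv:2603.18136.

---

# Supplemental Material

## S1. Characteristic Functions under a Photon-Number Constraint

Constants $C,c>0$ may depend on $m$, $s$ and the noise. They depend on $E$ only where $E$ is declared fixed. We write $\psi_n$, $n\in\mathbb N_0^m$, for the Hermite functions. A vector $v=\sum v_n|n\rangle$ has tomogram $|v_\theta|^2$ at the phase $\theta$, where $v_\theta=\sum v_ne^{-in\cdot\theta}\psi_n$.

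### 1.1. Integral Bounds

**Lemma 1.**

1. *For $a\ge1$, $\sum_{n_1,\dots,n_m\le a}\psi_n(x)^2\le Ca^{m/2}$.*
2. *For $\rho\in\mathcal S_s(E)$, $\int_{|\xi|>R}|\phi|^2\le C(E/R^2)^s$.*
3. *For $\rho\in\mathcal S_s(E)$ with $s\ge m/4$, $\int|\phi_\theta|^2dt\le CE^{m/2}$ for all $\theta$.*
4. *For every state, $\mathbb E_\theta\int|\phi_\theta|^2dt\le C$.*

*Proof.* (1) The sum factorizes, so let $m=1$. It is then the maximum of $|u(x)|^2$ over unit vectors in the span of these $\psi_n$, and $|u(x)|^2\le\|u\|\|u'\|\le C\sqrt a$.

(2) For an integer $k\ge s$, ladder operators give $|q|^{2k}\le C(1+N)^k$. By operator monotonicity of the power $s/k$,
$$\operatorname{tr}\rho|q|^{2s}\le CE^s.\tag{5}$$
The same holds for rotated quadratures. For a pure state $\psi$, Plancherel's theorem gives
$$(2\pi)^{-m}\int|\phi(\mu,\nu)|^2d\mu=\int|\psi(x+\nu/2)|^2|\psi(x-\nu/2)|^2dx.$$
This is the density of the difference of two independent position outcomes. Markov's inequality yields $\int_{|\nu|>R/2}|\phi|^2\le CR^{-2s}\langle|q|^{2s}\rangle$. Convexity extends this to mixed states. The region $|\mu|>R/2$ is treated with momenta.

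(3) By Jensen's inequality, $\rho\in\mathcal S_{m/4}(E)$. Apply the Sobolev inequality $\|\psi\|_4\le C\||\nabla|^{m/4}\psi\|_2$ to each rotated eigenvector of $\rho$. By (5), the tomogram has $L_2$ norm at most $CE^{m/4}$.

(4) Put $\xi_i=(\mu_i,\nu_i)$. The quantity equals $\pi^{-m}\int|\phi|^2\prod_i|\xi_i|^{-1}d\xi$. Split the domain according to $J=\{i:|\xi_i|\le1\}$. For fixed $(\xi_i)_{i\in J}$, $\phi$ is the CF of an operator on the other modes with trace norm at most one. Its $L_2$ norm in the other variables is therefore bounded. Finally, $|\xi_i|^{-1}$ is integrable on the unit disc. ∎

### 1.2. Estimation Error at a Fixed Phase

For $j\ge0$ put $R=R_j=2^j\sqrt E$. Let $S=[-1,1]^m$ if $j=0$, and $S=[-1,1]^m\setminus[-\frac12,\frac12]^m$ otherwise. With $f_a(t)=\phi_{a,\theta}(Rt)$ and $F=|f_1|^2+|f_2|^2$, define
$$g(\theta)=\int_Swf_1f_2^\star,\qquad h(\theta)=\int_SwF,\qquad b(\theta)^2=\int_{[-2,2]^m}F.$$
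The function $g=g_j$ is real, and (3) becomes a sum over shells,
$$\operatorname{tr}\rho_1\rho_2=\sum_{j\ge0}R_j^{2m}\,\mathbb Eg_j.$$
For $\rho_1,\rho_2\in\mathcal S_s(E)$ we have $|g|\le h\le b^2\le C$ and
$$\mathbb Eh\le CR^{-2m}4^{-js},\qquad\mathbb Eb^2\le CR^{-m},\qquad\mathbb Eb^6\le CR^{-2m}.\tag{6}$$
The first two bounds follow from (3) and Lemma 1. For the third, Hölder's inequality on $[-2,2]^m$ gives $b^6\le(\int wF)(\int w^{-1/2}F)^2\le C\int wF$, and $\mathbb E\int wF\le2R^{-2m}$ by (3). Lemma 1(3) also gives
$$b\le C2^{-jm/2}\qquad\text{if }s\ge m/4.\tag{7}$$

**Lemma 2.** *At a fixed $\theta$, $4n$ measurements give bounded unbiased estimators $\hat g,\hat h$ of $g,h$ with variances at most*
$$C_0(hb/n+b^2/n^2).\tag{8}$$
*Another $4n$ measurements give an unbiased estimator of $b^2$ with variance at most $C(b^3/n+b^2/n^2)$.*

*Proof.* Average (4) over two independent batches of $n$ copies of each state. In each product in $g$ and $h$, replace the two factors by independent averages. This gives two-sample U-statistics. The one for $g$ has kernel $\int_Swe_1e_2^\star$.

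By (4), $|\mathbb E\,e_a(t)e_a(t')^\star|\le C|f_a(t-t')|$. Young's inequality bounds the linear terms of the Hoeffding decomposition:
$$\mathbb E\Big|\int_Swe_1f_2^\star\Big|^2\le C\|wf_2\|_{L_2(S)}^2\|f_1\|_{L_1([-2,2]^m)}\le Chb.$$
The kernel has second moment at most $C\iint_{S\times S}|f_1f_2|(t-t')\,dt\,dt'\le Cb^2$. This proves (8) for $\hat g$, and the argument for $\hat h$ is identical.

Now replace $R$ by $2R$, $w$ by $1$ and $S$ by $[-1,1]^m$. The same calculation estimates $b^2$ with variance $C(b^2b'/n+b'^2/n^2)$, where $b'^2=\int_{[-4,4]^m}F$. It remains to show $b'\le Cb$. Both $F$ and $\Delta(t)=\prod_i(1-|t_i|)_+$ are positive definite. Hence $\int F(t)\Delta(t-a)dt\le\int F\Delta\le b^2$ for every $a$. The integer translates of $\Delta$ sum to one, so $b'\le Cb$. ∎

## S2. Multilevel Estimation of the Overlap

### 2.1. Allocation of Measurements

**Lemma 3.** *Let $g,h,b$ be functions of a random $\theta$ with $|g|\le h\le1$ and $0\le b\le1$. Suppose $\mathbb Eh\le\eta$ and $\mathbb Eb^6\le Q\eta$, for known $\eta>0$ and $Q\ge2$. Suppose that $4n$ measurements at $\theta$ give unbiased estimators of $g,h$ obeying (8). Then for every real $T>0$, a nonadaptive scheme with at most $T$ measurements estimates $\mathbb Eg$ with MSE at most $C\eta(\log Q)^2/T$.*

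*Proof.* We may assume $\eta\le1$. For $\ell\ge1$ and a large constant $A$, put
$$\lambda_\ell=2^{-\ell},\quad\beta_\ell=\min\{1,(Q^2\lambda_\ell)^{1/12}\},\quad n_\ell=\lceil A\beta_\ell/\lambda_\ell\rceil,\quad k_\ell=2\ell+12+\lceil\log_2Q\rceil.$$
*Test $\ell$* computes $k_\ell$ independent copies of $\hat h$ with $n=n_\ell$. It *fires* if at least half of them exceed $\lambda_\ell$.

A *sample of level $\ell$* draws a fresh $\theta$, runs tests $1,\dots,\ell$ there, and computes an independent $\hat g$ with $n=n_\ell$. Its value is $I_\ell\hat g$, where $I_\ell$ indicates that test $\ell$ is the first to fire. The estimator is
$$\sum_{\ell=1}^L\big(\text{average of }2^{L-\ell}\text{ independent samples of level }\ell\big).$$
All measurements can be scheduled in advance.

*Errors of the tests.* Put $u_\ell=b/\beta_\ell$ and $\sigma_\ell=\lambda_\ell\max\{1,u_\ell\}$. We drop the index where it is clear. The variance (8) is at most $C_0(h\lambda u/A+\lambda^2u^2/A^2)$. If each of $k$ independent copies errs with probability at most $p$, then at least half err with probability at most $2^kp^{k/2}$. For large $A$, Chebyshev's inequality gives two facts.

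- (a) If $h\ge2\sigma$, one may take $p=1/16$. The test fails to fire with probability at most $2^{-k}\le\lambda^2$.
- (b) If $h\le\lambda/2$ and $u\le1$, one may take $p=u/16$. The test fires with probability at most $2^{-k}u^6$.

Since $\beta^6\ge\lambda^{1/2}$, we have $\mathbb E\,2^{-k}u^6\le\eta\lambda^{3/2}$. The event $u>1$ is possible only if $\beta^6=Q\lambda^{1/2}$, and then $\mathbb Eu^6\le\eta\lambda^{-1/2}$. Therefore
$$\mathbb E[\sigma^2;u>1]\le\eta\lambda^{3/2},\qquad\mathbb E[\sigma;u>1]\le\eta\lambda^{1/2}.\tag{9}$$

*Variance.* Given $\theta$, we have $\mathbb E\hat g^2\le C(h+\sigma)^2$. Split $\mathbb E[I_\ell\hat g^2]$ over four sets of phases.

1. If $h\ge4\sigma_\ell$, then $\ell\ge2$ and $h\ge2\sigma_{\ell-1}$. By (a) for test $\ell-1$, these phases contribute at most $C\eta\lambda^2$.
2. Phases with $h<4\sigma$ and $u>1$ contribute at most $C\eta\lambda^{3/2}$, by (9).
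3. Phases with $u\le1$ and $h\le\lambda/2$ contribute at most $C\eta\lambda^{7/2}$, by (b).
4. The remaining phases have $u\le1$ and $\lambda/2<h<4\lambda$. They contribute at most $C\lambda\,\mathbb E[I_\ell h]$.

For each $\theta$, $\sum_\ell\mathbb P(I_\ell=1\mid\theta)\le1$. The variance is thus at most
$$2^{-L}\sum_\ell\lambda_\ell^{-1}\mathbb E[I_\ell\hat g^2]\le C\eta2^{-L}.$$

*Bias.* Its modulus is at most $\mathbb E[h;\text{test }L\text{ does not fire}]$. By (a) and (9), this is at most
$$\eta\lambda_L^2+\min\{\eta,2\lambda_L\}+2\eta\lambda_L^{1/2}\le C(\eta2^{-L})^{1/2}.$$

*Cost.* The ratios $\beta_\ell/\lambda_\ell\ge1$ grow geometrically, so a sample of level $\ell$ costs at most $Ck_\ell\beta_\ell/\lambda_\ell$. The total cost is at most $C2^L\sum_\ell k_\ell\beta_\ell\le C2^L(\log Q)^2$. Take the largest $L$ for which this bound is at most $T$. If no $L\ge1$ qualifies, output zero. Its squared error is at most $\eta\le C\eta(\log Q)^2/T$. ∎

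### 2.2. Upper Bounds for $s\ge m/4$

By (7), $h$ and $b$ are at most $B=C2^{-jm/2}$. Dividing $g,h,b$ by $B$ preserves (8). By (6), Lemma 3 applies with $\eta=CR^{-2m}4^{-js}/B$ and $\log Q=O(j+1)$. With $T_j$ measurements, the shell $R_j^{2m}\mathbb Eg_j$ is estimated with MSE at most
$$CR^{4m}B^2\eta\,\frac{(j+1)^2}{T_j}\le CE^m\,2^{j(3m/2-2s)}\,\frac{(j+1)^2}{T_j}.\tag{10}$$

If $s>3m/4$, take $T_j=T/(2(j+1)^2)$. Only finitely many shells are actually measured. The square roots of (10) are summable, so Minkowski's inequality gives MSE at most $CE^m/T$. Clipping the estimate to $[0,1]$ proves the upper bounds in Theorem 2 and in the first line of (1).

If $m/4\le s\le3m/4$, divide the measurements equally among the shells $j\le J$. By (6) and (10), the MSE is at most
$$CE^m2^{J(3m/2-2s)}(J+1)^5/T+C2^{-4sJ}.$$
Taking $2^{J(3m/2+2s)}\asymp T$ gives the upper bound in the second line of (1).

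### 2.3. Upper Bound for $s<m/4$

Fix $E$. The bound (7) is not available, so we let the number of shots depend on a pilot estimate of $b$. We first bound the upper tail of $h$.

**Lemma 4.** *With $K_\lambda=\max\{1,(R^m\lambda)^{1/(2m)}\}$,*
$$U(\lambda):=\mathbb E[h;h>\lambda]\le CR^{-2m}(RK_\lambda)^{-2s}.$$

*Proof.* Let $P$ project onto $N\le K^2$, where $K\ge1$. For each state put $\rho''=P^\perp\rho P^\perp$ and $\rho'=\rho-\rho''$. Define $h',h''$ from these operators, so that $h\le2h'+2h''$.

The tomogram of $\rho'$ is a mixture of functions $|u|^2+2\operatorname{Re}uv^\star$, with $u=(P\psi)_\theta$ and $v=(P^\perp\psi)_\theta$. Lemma 1(1) implies $\|u\|_\infty\le CK^m$. By Plancherel's theorem, $h'\le C_1K^{2m}R^{-m}$.

Next, $p=\operatorname{tr}\rho''\le CK^{-2s}$, and $\rho''/p\in\mathcal S_s(Ep^{-1/s})$ if $p>0$. Lemma 1(2), or (3) when $j=0$, gives $\mathbb Eh''\le CR^{-2m}(RK)^{-2s}$.

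On the event $h>4C_1K^{2m}R^{-m}$ we have $h\le4h''$. This proves the claim for $\lambda\ge4C_1R^{-m}$. For smaller $\lambda$ use (6). ∎

Let $\varepsilon$ be small and put $R_*=\varepsilon^{-1/(2s)}$. The shells with $R>R_*$ contribute $O(\varepsilon)$ in total. Fix one of the $O(\log(1/\varepsilon))$ other shells, and put
$$\varepsilon'=\varepsilon R^{-2m},\qquad\lambda_\ell=2^{-\ell}\min\{4^{m+1},R^{-m}(R_*/R)^{2m}\},\qquad0\le\ell\le L.$$
Here $L$ is the first index with $\lambda_L\le\varepsilon'$. Choose an odd $k=O(\log(1/\varepsilon))$ with $2^{-k}\le\varepsilon'^2$.

*Pilot.* At a phase $\theta$ and level $\lambda$, put $n_0=\lceil\lambda^{-1/2}\rceil$. Let $V$ be the median of the moduli of $k$ independent estimates of $b^2$ with $n=n_0$. Put $\hat b=2\sqrt V+A/n_0$. For large $A$, Lemma 2 and Chebyshev's inequality give $\mathbb P(\hat b<b)\le2^{-k}$. A median of nonnegative numbers is at most twice their mean, so $\mathbb E[\hat b\mid\theta]\le C(b+1/n_0)$.

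Run the test of this level with $k$ copies and $n=\lceil A\hat b/\lambda\rceil$, and use the same $n$ for $\hat g$. By (6), a sample of this level, including all preceding tests, has expected cost
$$\tilde O(\lambda^{-1/2}+R^{-m/2}/\lambda)=\tilde O(R^{-m/2}K_\lambda^m/\lambda).\tag{11}$$

*Estimator.* Define $I_\ell$ from the tests $0,\dots,\ell$, but sum only the levels $1,\dots,L$. Except with probability $O(2^{-k})$, a test fires if $h\ge2\lambda$ and does not fire if $h\le\lambda/2$. The bias is therefore at most $U(\lambda_0/2)+2\lambda_L+O(2^{-k})$. This is $O(\varepsilon')$ by Lemma 4, since $U(\lambda_0/2)=0$ when $\lambda_0=4^{m+1}$.

For $\ell\ge1$, outside an event of probability $O(2^{-k})$, $I_\ell=1$ forces $\lambda/2<h<4\lambda$, and also $\hat b\ge b$. Since $\hat g$ is bounded,
$$\mathbb E[I_\ell\hat g^2]\le C\lambda U(\lambda/2)+O(2^{-k}).$$
Take $\lceil\lambda R^{2m}(RK_\lambda)^{-2s}\varepsilon^{-2}\rceil$ samples of this level. Their average has variance $O(\varepsilon'^2)$. The number inside the ceiling is at least $1/2$, because $\lambda\ge\varepsilon'/2$ and $RK_\lambda\le R_*$. By (11), the expected cost of the level is
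$$\tilde O\big((RK_\lambda)^{3m/2-2s}\varepsilon^{-2}\big)\le\tilde O\big(\varepsilon^{-1-3m/(4s)}\big).$$

Summing over levels and shells gives root MSE $\tilde O(\varepsilon)$ at this expected cost. To obtain a fixed budget, abort a run when it exceeds eight times the bound on its expected cost. A run is then accurate to $\tilde O(\varepsilon)$ with probability at least $3/4$. The median of $O(\log(1/\varepsilon))$ runs, clipped to $[0,1]$, has MSE $\tilde O(\varepsilon^2)$. This completes the upper bound in (1). ∎

## S3. Lower Bounds for the Overlap and the Purity

Noise and rescaling can be simulated from ideal outcomes. All lower bounds may therefore be proved for ideal measurements at phases $\theta$.

### 3.1. The Parametric Rate and the Energy Factor

Take mixtures of the vacuum and a one-photon state, the latter with weight $1/4$ or $1/4+c/\sqrt T$. The Kullback–Leibler (KL) divergence between the records is $O(c^2)$, and the purities differ by order $c/\sqrt T$. Le Cam's two-point method gives the lower bound $\Omega(1/T)$.

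For Theorem 2 we may now assume $a:=cE\ge1$. We hide the axis of a squeezed state, an obstruction to nonadaptive schemes known from Gaussian tomography [13]. Let $\sigma_\pm$ be the one-mode pure states with wave functions proportional to $\exp(-a(x\mp a^{-1/2})^2/2)$. For $0\le\gamma\le1$ put
$$\rho_1=\Big(\frac{\sigma_++\sigma_-}2\Big)^{\otimes m}+\gamma\Big(\frac{\sigma_+-\sigma_-}2\Big)^{\otimes m},\qquad\rho_2=\sigma_+^{\otimes m}.$$
These are mixtures of products of $\sigma_\pm$, so they lie in $\mathcal S_s(E)$ for small $c$. Since $\operatorname{tr}\sigma_+\sigma_-=e^{-2}$, the overlap is affine in $\gamma$ with slope $((1-e^{-2})/2)^m$.

At the phase $\theta$, the Gaussian tomograms $\mathcal W_\pm$ of $\sigma_\pm$ satisfy
$$\int\frac{(\mathcal W_+-\mathcal W_-)^2}{2(\mathcal W_++\mathcal W_-)}\le\int\big(\sqrt{\mathcal W_+}-\sqrt{\mathcal W_-}\big)^2\le\frac{2\cos^2\theta}{\cos^2\theta+a^2\sin^2\theta}.$$
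The right side has mean $2/(1+a)$ over $\theta$. The $\chi^2$ divergence of one measurement of $\rho_1$ from the case $\gamma=0$ is $\gamma^2$ times a product of $m$ integrals like the one on the left.

Rotate both states by one uniformly random phase vector, and reveal it after the schedule is drawn. The total KL divergence is at most $T\gamma^2(2/a)^m$. Choosing $\gamma^2=\min\{1,c'a^m/T\}$ proves the lower bound in Theorem 2. ∎

### 3.2. Two Ensembles of States

We now show, for every $s>0$, that the purity has minimax MSE at least
$$c\,(T\log T)^{-8s/(4s+3m)}.\tag{12}$$
Taking $\rho_1=\rho_2$ transfers the bound to the overlap.

The thermal state with mean photon number $1/2$ per mode has tomogram proportional to $\psi_0$. Mix a small fixed amount of it into the vacuum. This gives a Fock-diagonal state $\omega$, with phase-independent tomogram $\mathcal W_\omega$, such that
$$\omega\ge\tfrac12|0\rangle\langle0|,\qquad\operatorname{tr}\omega N^s\le\tfrac12,\qquad\mathcal W_\omega\ge c\psi_0.\tag{13}$$

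For large $d$, let $\Pi$ project onto $\mathcal K=\operatorname{span}\{|n\rangle:d\le n_i<2d\}$, of dimension $D=d^m$. The state $\Pi/D$ has a positive, phase-independent tomogram $\overline{\mathcal W}$. Lemma 1(1) gives $\overline{\mathcal W}\le CD^{-1/2}$. Define unit vectors $e_{x,\theta}\in\mathcal K$ by
$$z_\theta(x)=\big(D\overline{\mathcal W}(x)\big)^{1/2}\langle e_{x,\theta}|z\rangle,\qquad z\in\mathcal K.$$
Then
$$\int\overline{\mathcal W}(x)\,|e_{x,\theta}\rangle\langle e_{x,\theta}|\,dx=\Pi/D.\tag{14}$$
Define operators $A_\theta$ on $\mathcal K$ by $\langle z|A_\theta|z\rangle=\int\psi_0|z_\theta|^2$. They satisfy
$$0\le A_\theta\le\Pi,\qquad\operatorname{tr}A_\theta\le C\sqrt D.\tag{15}$$

Let $z\in\mathcal K$ be standard complex Gaussian, and put $\Lambda=C_1\log D$ with $C_1\ge2$ large. Let $\mathcal G$ be the event
$$D/2\le\|z\|^2\le2D,\qquad\sup_{x,\theta}|\langle e_{x,\theta}|z\rangle|^2\le\Lambda.$$
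Then $\mathbb P(\mathcal G^c)\le D^{-3}$ for large $d$. To see this, first let $m=1$. The squared coordinates of $e_{x,0}$ are rational functions of degree below $4d$. A nonconstant coordinate thus takes each value at most $4d$ times, and the curve $x\mapsto e_{x,0}$ has length at most $8d^2$. The dependence on $\theta$ is $2d$-Lipschitz. Taking tensor products, the vectors $e_{x,\theta}$ have a $D^{-1}$-net of size $D^{O(1)}$ for every $m$. A Gaussian union bound and the concentration of $\|z\|^2$ prove the claim.

Put $v=z/\sqrt D$ and $\delta^2=\frac12(2md)^{-s}$. For $z\in\mathcal G$ and $H\in\{0,1\}$, define
$$\rho_z^H=(1-\delta^2)\Big[\omega+\frac{H\delta}4\big(|0\rangle\langle v|+|v\rangle\langle0|\big)\Big]+\delta^2\,\frac{|v\rangle\langle v|+\Pi/D}{\|v\|^2+1}.$$
The last term dominates $\frac{\delta^2}3|v\rangle\langle v|$. With (13) and $\frac16\ge\frac1{16}$, this shows that $\rho_z^H\ge0$. It has trace one and belongs to $\mathcal S_s(1)$. Uniformly on $\mathcal G$,
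$$\operatorname{tr}(\rho_z^H)^2=(1-\delta^2)^2\big(\operatorname{tr}\omega^2+H\delta^2\|v\|^2/8\big)+o(\delta^2).$$
The purities in the two ensembles are thus separated by at least $\delta^2/20$.

Let $M=\lfloor c_0D^{3/4}\rfloor$, with $c_0$ a small constant. We will show that the ensembles cannot be distinguished when
$$400\,\Lambda T\delta^2\le M.\tag{16}$$

### 3.3. Simulation by Linear Queries

The tomogram of $\rho_z^H$ is
$$(1-\delta^2)\,\mathcal V^H_\theta+\delta^2\,\frac{|v_\theta|^2+\overline{\mathcal W}}{\|v\|^2+1},\qquad\mathcal V_\theta^H=\mathcal W_\omega+\frac{H\delta}2\psi_0\operatorname{Re}v_\theta.\tag{17}$$
On $\mathcal G$ we have $|v_\theta|^2\le C\Lambda D^{-1/2}$. Also $v\perp|0\rangle$. By (13), $\mathcal V_\theta^H$ is a probability density for large $d$. Off $\mathcal G$, set $\mathcal V_\theta^H=\mathcal W_\omega$.

Consider two kinds of query, each at a phase $\theta$ of the learner's choice.

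- A *background query* returns a sample from $\mathcal V_\theta^H$.
- A *linear query* returns $x\sim\overline{\mathcal W}$ and $y=\langle e_{x,\theta}|z\rangle+\zeta$, with fresh standard complex Gaussian noise $\zeta$.

To simulate a measurement, make a background query with probability $1-\delta^2$. Otherwise repeat linear queries, accepting $x$ with probability $\min\{1,|y|^2/(4\Lambda)\}$, and output the first accepted $x$.

Given $z$, we have $\overline{\mathcal W}(x)\,\mathbb E[|y|^2\mid x]=|v_\theta(x)|^2+\overline{\mathcal W}(x)$. On $\mathcal G$,
$$\mathbb E\big[|y|^2;|y|^2>4\Lambda\big]\le4\,\mathbb E\big[|\zeta|^2;|\zeta|^2>\Lambda\big]=4(\Lambda+1)e^{-\Lambda}.$$
So the acceptance probability is at least $1/(4\Lambda)$. The accepted sample is within $O(\Lambda e^{-\Lambda})$, in total variation, of the second component of (17).

The accumulated error is $O(T\delta^2\Lambda e^{-\Lambda})=o(1)$. By (16) and Markov's inequality, more than $M$ linear queries are needed with probability at most $1/100$. It therefore suffices to prove the next lemma.

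### 3.4. Indistinguishability under Adaptive Queries

**Lemma 5.** *Assume (16), with $c_0$ small and $d$ large. Let an adaptive algorithm make at most $T$ background queries and at most $M$ linear queries. Then the laws $P_0,P_1$ of its transcript under $H=0,1$ are within $1/4$ in total variation.*

We use two published inequalities.

- *Talagrand [10].* If $\pi_0$ is a circular complex Gaussian law with covariance at most the identity, then every law $\pi_1$ has a coupling with it such that $\mathbb E\|z_1-z_0\|^2\le\mathrm{KL}(\pi_1\|\pi_0)$.
- *Pinelis [12, Thm. 3.3].* Let a Hilbert-space martingale start at zero and have increments with $\sum_j\mathbb E_{j-1}\|\Delta_j\|^p\le p!B^2/2$ for all integers $p\ge2$. Then its norm ever reaches $u$ with probability at most $2\exp(-u^2/(2B^2+2u))$.

*Proof.* We may condition on the internal randomness of the algorithm. Let $\pi_H$ be the current posterior of $z$ under hypothesis $H$, and put $\mathcal D=\mathrm{KL}(\pi_1\|\pi_0)$.

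*Step 1: the posteriors are close.* Given $z$, only background queries depend on $H$. By (13) and (15), each has $\chi^2$ divergence at most
$$C\delta^2D^{-1}\langle z|A_\theta|z\rangle1_{\mathcal G}\le C\delta^2\Lambda D^{-1}\operatorname{tr}A_\theta\le C\delta^2\Lambda D^{-1/2}.$$
Apply the chain rule to the joint law of $z$ and the transcript. By (16), at every stopping time,
$$\mathbb E_1\mathcal D\le CM/\sqrt D.\tag{18}$$

*Step 2: the Gaussian posterior.* Under $H=0$, background answers are independent of $z$. Hence $\pi_0$ is Gaussian, with a mean $a$ and a covariance $\Sigma\le\Pi$. A linear query in the direction $e=e_{x,\theta}$ changes $a$ by $\zeta'f$, where
$$f=\Sigma e/\sqrt{1+\langle e|\Sigma|e\rangle}.$$
Under $P_0$, $\zeta'$ is standard complex Gaussian and independent of $x$ and of the past. We have $\|f\|\le1$, and $\mathbb E_x|f\rangle\langle f|\le\Pi/D$ by (14).

Fix a phase $\vartheta$. Under $P_0$, $A_\vartheta^{1/2}a$ is a martingale that moves only at linear queries. By (15), each such increment has conditional $p$-th moment at most $p!\,CD^{-1/2}$. Pinelis's inequality applies with $B^2=CM/\sqrt D$, which exceeds $\Lambda$ for large $d$. It shows that, except with probability $2D^{-2}$, $\langle a|A_\vartheta|a\rangle\le C\Lambda M/\sqrt D$ at all times.

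The left side is a trigonometric polynomial of degree below $d$ in each $\vartheta_i$. By Bernstein's inequality, its supremum is at most twice its maximum on a fixed grid of $O(D)$ points. Thus, with $P_0$-probability $1-o(1)$,
$$\sup_\vartheta\langle a|A_\vartheta|a\rangle\le C\Lambda M/\sqrt D\quad\text{at all times}.\tag{19}$$
The vector $a$ is a function of the transcript. Under both hypotheses, stop the algorithm as soon as (19) fails. The original total variation is at most that of the stopped laws plus the $P_0$-probability of stopping. We bound the KL divergence of the stopped laws one query at a time.

*Step 3: linear queries.* Couple $z_1\sim\pi_1$ and $z_0\sim\pi_0$ by Talagrand's inequality. By convexity of KL and (14), the conditional divergence of the answer is at most
$$\int\overline{\mathcal W}(x)\,\mathbb E|\langle e_{x,\theta}|z_1-z_0\rangle|^2dx\le\mathcal D/D.$$
Apply (18) just before each linear query. These queries contribute at most $CM^2D^{-3/2}$ in total.

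*Step 4: background queries.* Under $P_0$ the answer has conditional density $\mathcal W_\omega$. Under $P_1$ it has conditional density
$$\mathcal W_\omega+\frac{\delta}{2\sqrt D}\,\psi_0\operatorname{Re}\bar z_\theta,\qquad\bar z=\int_{\mathcal G}z\,d\pi_1.$$
By Talagrand's inequality, the mean of $\pi_1$ is within $\sqrt{\mathcal D}$ of $a$. The conditional $\chi^2$ divergence is therefore at most
$$\frac{C\delta^2}D\langle\bar z|A_\theta|\bar z\rangle\le\frac{C\delta^2}D\Big(\langle a|A_\theta|a\rangle+\mathcal D+\int_{\mathcal G^c}\|z\|^2d\pi_1\Big).$$
The last term has expectation $\mathbb E[\|z\|^2;\mathcal G^c]\le1$. By (16), (18) and (19), these queries contribute at most $CT\delta^2\Lambda MD^{-3/2}\le CM^2D^{-3/2}$.

The total divergence is at most $Cc_0^2$, with $C$ independent of $c_0$. Pinsker's inequality finishes the proof. ∎

For large $T$, we can satisfy (16) with $d^{s+3m/4}\asymp T\log T$. Suppose a purity estimator had MSE below $c\delta^4$ on $\mathcal S_s(1)$, with $c$ small. Thresholding it would identify $H$ with error probability below $1/10$ under each hypothesis. This contradicts Section 3.3 and Lemma 5. Since $\delta^4\asymp d^{-2s}$, we obtain (12), and (1) is proved. ∎

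## S4. Estimation of the Density Matrix Kernel

In this section $E$ is fixed, and constants may also depend on $r$, $\tau$ and $C_\phi$.

### 4.1. One Data Set for All Entries

Let $s>m/2$. For $a=1,2,4,\dots$, let $P_a$ project onto $a\le N+1<2a$. We have $\operatorname{tr}\rho P_a\le Ca^{-s}$, and $\|P_a|y\rangle\|^2\le Ca^{m/2}$ by Lemma 1(1). Positivity of $\rho$ gives
$$|\langle y|P_a\rho P_{a'}|y'\rangle|\le C(aa')^{m/4-s/2}.$$
Let $O$ be the sum of $P_a|y\rangle\langle y'|P_{a'}$ over the pairs with $\min(a,a')^{3/4}\max(a,a')\le d$. Summing the geometric series over the other pairs gives
$$|\rho(y,y')-\operatorname{tr}\rho O^\dagger|^2\le Cd^{m/2-s}.\tag{20}$$

Multiplying a CF by a coordinate of $\xi$ corresponds to taking a commutator with a quadrature. If $O'$ is supported on $N<2a$, this gives $\int|\xi|^{2m}|\phi_{O'}|^2\le Ca^m\|O'\|_2^2$. By Cauchy–Schwarz, $\int|\xi|^m|\phi_{O'}|^2\le Ca^{m/2}\|O'\|_2^2$. Applying this to each block of $O$,
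$$\Big(\int|\xi|^m|\phi_O|^2\Big)^{1/2}\le C\sum_{a\le a',\ a^{3/4}a'\le d}a^{m/4}a'^{\,m/2}\le Cd^{m/2}.\tag{21}$$

Measure each copy at $R(\cos\theta,\sin\theta)$, with an independent uniform $\theta$ and $R=T^{1/m}$. These settings do not depend on $(y,y')$. Average the statistic
$$\int_{[-R,R]^m}w(t)\,e(t/R)\,\phi_{O,\theta}(t)^\star\,dt.$$
By the Parseval relation and (21), its squared bias for $\operatorname{tr}\rho O^\dagger$ is at most $C\int_{|\xi|>R}|\phi_O|^2\le Cd^m/T$.

For a pure state, $\|\phi_\theta\|_1\le C\|\widehat{\psi_\theta}\|_1^2\le C\|\psi_\theta\|_{H^s}^2$. By (5), $\|\phi_\theta\|_1\le C$ on $\mathcal S_s(E)$. Young's inequality, used as in Lemma 2, bounds the second moment of the statistic by
$$C\,\mathbb E_\theta\|w\phi_{O,\theta}\|_2^2\le C\int|\xi|^m|\phi_O|^2\le Cd^m.$$
With (20), the MSE is at most $C(d^m/T+d^{m/2-s})$, uniformly in $y,y'$. Taking $d=T^{2/(2s+m)}$ proves the upper bound in (2). ∎

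### 4.2. Upper Bound in Theorem 3

We randomize the settings in the inversion formula
$$\rho(y,y')=(2\pi)^{-m}\int\phi(\mu,y-y')\,e^{-i\mu\cdot(y+y')/2}d\mu.$$
For each copy, draw $\mu$ uniformly from $[-R,R]^m$ and measure at $(\mu,y-y')$. Average $(R/\pi)^m\,e(1,\dots,1)\,e^{-i\mu\cdot(y+y')/2}$. The variance is at most $CR^{2m}/T$, and the bias is at most $C\int_{|\mu|>R}e^{-\tau|\mu|^r}d\mu$. Taking $R^r=(\log T)/\tau$ gives the claim. ∎

### 4.3. Lower Bounds

For large $R$, define a unit vector by superposing coherent states along a segment:
$$u(x)=c_R\int_{-R}^Re^{ip(x-R)}\psi_0(x-R)\,dp=2c_R\,\psi_0(x-R)\,\frac{\sin R(x-R)}{x-R}.$$
It is real, with $c_R\asymp R^{-1/2}$ and $u(R)\asymp R^{1/2}$. Put $v=u^{\otimes m}$. Its coherent components have mean photon number at most $mR^2$. Their Poisson tails beyond $2mR^2$ are exponentially small, so $\langle v|N^s|v\rangle\le CR^{2s}$.

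At the phase $\theta$, the component with momentum $p$ has modulus $\psi_0(x-R\cos\theta-p\sin\theta)$. By Minkowski's inequality,
$$\Big(\int\psi_0|u_\theta|^2\Big)^{1/2}\le CR^{-1/2}\int_{-R}^Re^{-(R\cos\theta+p\sin\theta)^2/6}dp\le CR^{-1/2}.\tag{22}$$
For the last step, if $|\sin\theta|\ge1/2$ the integral is bounded by a Gaussian integral. Otherwise $|R\cos\theta+p\sin\theta|\ge R/3$ on the whole segment.

With $\omega$ from (13), $\delta^2=cR^m/T\le1/2$ and $H\in\{0,1\}$, put
$$\rho^H=(1-\delta^2)\,\omega+\delta^2|v\rangle\langle v|+\frac{iH\delta}2\big(|v\rangle\langle0|-|0\rangle\langle v|\big).$$
The trace is one because $\langle0|v\rangle$ is real. Positivity follows from $(1-\delta^2)\omega\ge\frac14|0\rangle\langle0|$.

By (13) and (22), every measurement has $\chi^2$ divergence at most $C\delta^2R^{-m}$. By the chain rule, every adaptive protocol has total KL divergence at most $Cc$. At $y=(R,\dots,R)$ and $y'=0$, the two kernels differ by order $\delta R^{m/2}$. For small $c$, Le Cam's method gives
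$$\mathcal R_{\rm ker}\ge c'R^{2m}/T\tag{23}$$
on any class containing both states.

For $\mathcal S_s(E)$, take $R=T^{1/(2s+m)}$. Then $\delta^2R^{2s}=c$, so both states belong to the class when $c$ is small. Now (23) gives the lower bound in (2). For $s\le m/2$ it stays bounded away from zero. This completes the proof of Theorem 1.

For Theorem 3, note that $|\phi_\omega|\le e^{-|\xi|^2/4}$. So $\omega$ satisfies the decay condition with a constant strictly below $C_\phi$. For coherent states $\alpha,\alpha'$, the CF of $|\alpha\rangle\langle\alpha'|$ has modulus $e^{-|\xi-\xi_0|^2/4}$, where $|\xi_0|$ is the distance between their centres. The other terms of $\rho^H$ therefore have a CF bounded by
$$C\delta R^me^{-(|\mu|-CR)_+^2/4}\le C\delta R^me^{C'R^r}e^{-\tau|\mu|^r}.$$
Take $R^r=(\log T)/(4C')$. The prefactor tends to zero, so both states lie in the class for large $T$. Then (23) gives the lower bound $\Omega((\log T)^{2m/r}/T)$. ∎
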